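# PROTECTED SYNCHRONOUS DECODING: A ONE-ROUND LIMIT AND A GAIN–LOSS LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coupling several answers from a language model can raise the chance that one of them is correct. A coupling may offer two guarantees. Synchronous fidelity keeps every next-token distribution intact given the past of the whole batch. Pass protection ensures that the batch does at least as well as independent sampling under every success rule. We ask how much a coupling with both guarantees can gain. Split the variance of correctness among the decoding rounds, and let $v$ be the largest amount assigned to one round. For every fixed batch size, the gain is $O(v)$, and this order is optimal. The bound holds for every decoder and answer length, even if the sampler knows which answers are correct. For two answers we find the exact optimum, which never exceeds $v$. On a two-choice task with up to $T$ rounds, either guarantee alone permits certain success, while both together permit exactly $3/4+1/(4T)$. We also quantify the effect of relaxing protection. A synchronous sampler that never loses more than $\eta$ gains $O(\sqrt{\eta+v})$. This order is optimal whenever $\eta$ is at least a fixed power of $v$. Thus, when no round matters much, a gain under one success rule forces a loss of the order of its square under another.

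## 1 INTRODUCTION

The probability that a batch of $K$ answers contains a correct one is called pass@K. Coupled decoding tries to raise it by making the answers dependent without changing their individual distributions (Vilnis et al., 2023; Li et al., 2026). Dependence can also lower it, so guarantees matter.

Anonymous (2026) separates two guarantees. Synchronous fidelity, also called the strong contract, preserves next-token distributions given the completed rounds of every answer. Pass protection rules out a loss relative to independent and identically distributed (IID) sampling. In that work, independent path strata are protected but generally violate the strong contract. Fresh token strata satisfy the contract but can lose. We ask whether a useful sampler can have both guarantees.

Dependent samplers with both guarantees exist, but we show that they cannot accumulate an advantage over many rounds. Their total gain is bounded by a constant times the variance that a single round contributes to correctness. This variance is small when correctness is settled gradually. It is also small when one token settles it but that token's position varies widely. Table 1 shows the resulting separation.

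We next allow a small worst-case loss. The gain is then bounded by the square root of the sum of that loss and the single-round variance, up to a constant. Losses are therefore unavoidable for any synchronous sampler that helps substantially on a task without an important round.

Table 1: Best pass@K on the delayed-choice decoder of Section 3.3, for fixed $K$ and horizon $T$. Each optimum may use the success rule.

| Requirement | Best pass@2 | Best pass@K |
|---|---|---|
| Synchronous fidelity | $1$ | $1$ |
| Pass protection | $1$ | $1$ |
| Both | $3/4+1/(4T)$ | $1-(1-1/K)^K+\Theta(1/T)$ |
| IID | $3/4$ | $1-(1-1/K)^K$ |

**Related work.** Anonymous (2026) gives a two-step decoder on which the strong contract lowers optimal pass@2 from $1$ to $17/20$, and another on which fresh token strata lose. We study the intersection of the two guarantees, for all decoders. The strong contract comes from causal and multicausal transport (Backhoff et al., 2017; Acciaio et al., 2025). For two causally coupled bit sequences, covariance is a sum of same-round products of martingale increments (*Causal distance*, 2026). We use a many-answer version of this identity, based on the partition expansion of Rota & Wallstrom (1997).

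For two answers, protection is variance domination, as studied in survey sampling (Gabler, 1984). For general $K$, it is the generating-function inequality behind entropic independence (Anari et al., 2022). The closest precedent for our gain–loss law is due to Buhai et al. (2025). They show that a graph with many eigenvalues below $-\tau$ has many above $\tau^2/2$. We borrow their idea of squaring an inner-product kernel. Our setting also requires bounded test functions and control of dependence among all $K$ answers. The sharper $O(v)$ bound needs a different argument. It uses an approximation by mixtures of products, in the spirit of Diaconis & Freedman (1980).

## 2 PROTECTION AND ROUND VARIANCE

Our bounds involve two quantities. Worst-case loss describes the coupling, and round variance describes the task.

### 2.1 Contracts and worst-case loss

Fix a finite alphabet, a horizon $T$, and $K\ge2$ generations, called lanes. Stopped answers are padded to length $T$. All lanes share a path law $P$ with support $\mathcal Y$. A *coupling* is a law $\Pi$ for $(Y^1,\dots,Y^K)$ with every marginal equal to $P$. Write $Q=P^{\otimes K}$. Expectations of functions of one path are taken under $P$.

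Let $\mathcal F_{t-1}$ contain the first $t-1$ tokens of every lane. A coupling is *strong* if

$$\Pi(Y^r_t\in\cdot\mid\mathcal F_{t-1})=P(\cdot\mid Y^r_{<t})\qquad\text{for all }r,t.$$

A *success rule* is specified by its failure probability $f:\mathcal Y\to[0,1]$. Outcomes are independent given the paths. The rule is deterministic if $f$ takes values in $\{0,1\}$.

**Definition 1** (Gain, loss, and protection). *The pass@K gain over IID and the worst-case loss are*

$$\Delta(f)=(\mathbb Ef)^K-\mathbb E_\Pi\prod_{r=1}^Kf(Y^r),\qquad \eta=\max_{f:\mathcal Y\to[0,1]}\{-\Delta(f)\}.$$

*The coupling is protected if $\eta=0$.*

Randomized rules cover noisy graders and independently sampled continuations. Let $\eta_0$ be the worst loss over deterministic rules, and let $\chi=\sum_yP(y)^2$ be the probability that two IID answers are identical. Then

$$\eta_0\le\eta\le\eta_0+\tbinom K2\chi. \tag{1}$$

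Moreover, an arithmetic code-point design that never loses on any finite union of success intervals is protected in our sense. Independent path strata, which draw one code point from each of $K$ equal intervals, are therefore protected (Anonymous, 2026, Theorem 1). Appendix A.1 proves Eq. (1) and the claim about code-point designs.

A simple construction is both strong and protected. At each round, group the lanes with identical prefixes. Stratify the next token within each group, and treat different groups independently (Appendix A.1).

### 2.2 The variance contributed by a round

Each token updates the probability that an answer will fail. Set

$$M_t(y)=\mathbb E[f(Y)\mid Y_{\le t}=y_{\le t}],\qquad d_t=M_t-M_{t-1},\qquad v_t=\mathbb Ed_t^2.$$

The updates are orthogonal, so $\sum_tv_t=\operatorname{Var}f\le1/4$.

**Definition 2** (Round variance). *The round variance of a success rule is $v=\max_tv_t$.*

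This definition averages over paths before maximizing over rounds. An individual update can be large while $v$ is small.

## 3 BOTH GUARANTEES LEAVE ONE ROUND OF GAIN

Round variance bounds the gain of every strong protected coupling. We state the general result, solve the two-lane problem exactly, and exhibit a decoder on which the two guarantees are costly only in combination. Throughout, $C_K$ denotes a constant depending only on $K$.

### 3.1 The one-round limit

The strong contract confines covariance to updates made in the same round. Protection limits the total amount of negative dependence. A sampler with both properties must divide a fixed budget among the rounds.

**Theorem 1** (One-round limit). *Let $\Pi$ be strong and protected, and let $f$ be a success rule with round variance $v$.*

*(i) Batch success. The gain satisfies $0\le\Delta(f)\le C_Kv$.*

*(ii) Success counts. The number of correct answers is within total variation distance $C_Kv$ of $\mathrm{Binomial}(K,1-\mathbb Ef)$.*

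Part (ii) extends the limit to every bounded reward of the success count. Neither bound depends on the horizon or the alphabet.

The proof shows that the gain equals a sum of same-round pair interactions, up to $O(v)$. It then builds a random success rule that subtracts twice this sum. The original gain becomes an equal loss, up to $O(v)$, and protection excludes that loss. Appendices A.2 and A.3 give the details.

### 3.2 An exact solution for two lanes

For two lanes, the budget is explicit. Let $\mathcal H_t$ be the space of functions of $y_{\le t}$ with conditional mean zero given $y_{<t}$.

**Theorem 2** (Two-lane optimum). *For $K=2$, the largest gain of a strong protected coupling is*

$$\max\Big\{\sum_t(\mathbb E\varphi_td_t)^2:\ \varphi_t\in\mathcal H_t,\ \ \sum_t\varphi_t(y)^2\le1\ \text{for all }y\Big\}\le v. \tag{2}$$

*A maximizer gives an optimal coupling with density $1-\sum_t\varphi_t(y)\varphi_t(z)$ relative to $Q$.*

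Each path has one unit to spend across all rounds. An average expenditure of $\mathbb E\varphi_t^2$ in round $t$ returns at most $v_t\mathbb E\varphi_t^2$. The proof is in Appendix A.4.

### 3.3 A separation on a multiple-choice task

The *delayed-choice decoder* emits a waiting token until a uniformly random round in $\{1,\dots,T\}$. In that round it emits one of $K$ equally likely labels and stops. Exactly one label is correct. Its round variance is $v=(K-1)/(K^2T)$.

**Proposition 1** (Cost of combining the guarantees). *On the delayed-choice decoder, the optimal pass probabilities are those in Table 1.*

Thus the order in Theorem 1 is optimal for every $K$, and the inequality in Eq. (2) can be an equality. An optimal two-lane sampler with both guarantees lets the lanes stop independently. It gives them different labels if they happen to stop together, and independent labels otherwise.

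### 3.4 Explicit constants and pausing

The constant in Theorem 1 grows rapidly with $K$. An entropy argument gives polynomial dependence on $K$ at the cost of a square root.

That argument also covers *deterministic pausing*. At each step, the revealed tokens determine a nonempty set of unfinished lanes. Each chosen lane emits one token, with its base next-token law given all previously revealed tokens.

**Proposition 2** (Explicit bounds). *Let $\Pi$ be protected.*

*(i) If $\Pi$ is strong, then $\Delta(f)\le\binom K2\sqrt{2Kv}$.*

*(ii) If $\Pi$ is generated with deterministic pausing and $|d_t(y)|\le\delta$ for all $t,y$, then $\Delta(f)\le\binom K2\delta\sqrt{K\log K}$.*

Pausing can align decisive tokens that occur at different positions. By (ii), it cannot restore a substantial protected gain when every token has a small effect. Appendix A.5 proves both bounds.

## 4 GAINS FORCE LOSSES

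A user may accept a small worst-case loss in return for a larger gain. Under the strong contract, this exchange obeys a square-root law.

### 4.1 How much loss does a gain require?

A gain requires correlation between the lanes' sequences of updates. Squaring that correlation removes its sign. We use the squared correlation to build a success rule under which the lanes tend to fail together.

**Theorem 3** (Gain–loss law). *Every strong coupling and every success rule satisfy*

$$|\Delta(f)|\le C_K\sqrt{\eta+v}.$$

*Consequently, for some $c_K>0$, a deterministic rule on the same decoder has loss at least*

$$c_K\Delta(f)^2-v-\tbinom K2\chi.$$

The theorem applies to fresh token strata under any token order. It also applies to the optimal strong couplings of Anonymous (2026), with or without an entropy penalty. The proof is in Appendix A.6.

### 4.2 Is approximate protection close to exact protection?

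At $\eta=0$, Theorem 1 improves $\sqrt v$ to $v$. One might therefore expect a bound of order $\sqrt\eta+v$. That bound is false.

**Proposition 3** (Sharpness). *Fix $K\ge2$ and an integer $p\ge1$. There is $c_{K,p}>0$ such that, whenever $0<u\le1$ and $u^p\le\varepsilon\le1$, some decoder, deterministic rule, and strong coupling satisfy*

$$v\le u,\qquad\eta\le\varepsilon,\qquad\Delta(f)\ge c_{K,p}\sqrt{\varepsilon+u}.$$

Among tasks with round variance at most $u$, exact protection permits gains of order $u$. Tolerating a loss of just $u^{100}$ permits gains of order $\sqrt u$. Appendix A.7 gives the construction.

## 5 LIMITATIONS

The rates are sharp for fixed $K$ in the worst case over decoders. We do not determine their best dependence on $K$, or the transition between exact protection and polynomially small loss. We have not measured round variance on language models.

Protection here ranges over all success rules. The losing rule in Theorem 3 may be unnatural, and protection over a restricted class may permit larger gains. Theorem 1 uses randomized rules. Protection against only the deterministic rules of one finite decoder gives $O(\sqrt{v+\chi})$, by Eq. (1) and Theorem 3. Randomized pausing is not covered.

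## 6 CONCLUSION

Synchronous fidelity and pass protection are compatible, but together they limit the gain to the order of one round's variance. When that variance is small, a sampler with a substantial gain must give up one of them. If it keeps synchronous fidelity, it must accept a worst-case loss of at least the order of its squared gain.

## A PROOFS

We first derive one basic consequence of each guarantee. We then prove the results on exact protection, followed by the gain–loss law and its sharpness. The letter $C$ and all $O(\cdot)$ constants depend only on $K$ and may change between lines.

### A.1 Notation and basic consequences

Write $[K]=\{1,\dots,K\}$ and $x^{\otimes K}(y^1,\dots,y^K)=\prod_rx(y^r)$. For $G:\mathcal Y^K\to\mathbb R$, put

$$\Lambda(G)=\mathbb E_QG-\mathbb E_\Pi G.$$

Extend the gain to all real functions by $\Delta(x)=\Lambda(x^{\otimes K})$. By homogeneity, protection means $\Delta(x)\ge0$ for every $x\ge0$.

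The strong contract is a set of linear equalities in $\Pi$, invariant under lane permutations. Averaging $\Pi$ over these permutations therefore preserves the contract and every gain.

*Proof of Eq. (1).* The first inequality is immediate. Given $f$, form a random set $D$ by including each path $y$ independently with probability $f(y)$. A tuple lies in $D^K$ with probability at least $\prod_rf(y^r)$, with equality if its entries are distinct. Under $Q$, a repeat has probability at most $\binom K2\chi$. Hence

$$\eta_0\ge\mathbb E_D[-\Delta(\mathbf 1_D)]\ge-\Delta(f)-\tbinom K2\chi.\qquad\square$$

For a code-point design, subdivide the arithmetic intervals into cells of length at most $1/n$. Apply the same argument with cells in place of paths. If no union of cells gives a loss, then $\eta\le\binom K2/n$. Letting $n\to\infty$ proves protection.

For the construction in Section 2.1, each lane receives a uniformly assigned stratum, so the coupling is strong. Consider a group of $n$ lanes with a common prefix. The conditional mean of their product of $M_t$ values is a product of $n$ stratum means with average $M_{t-1}$. It is at most $M_{t-1}^n$. Thus $\prod_rM_t(Y^r)$ is a supermartingale, which proves protection.

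The first lemma is the standard bound on a coefficient of a generating polynomial by one of its values.

**Lemma 1** (Protection bounds the density). *If $\Pi$ is protected, its density $\ell=d\Pi/dQ$ is at most $K^K$. If $\Pi$ is also symmetric, then $\ell\le K^K/K!$. In either case,*

$$|\Lambda(G)|\le K^K\|G\|_{L^1(Q)}. \tag{3}$$

*Proof.* Fix $y^1,\dots,y^K$ and take $x=\sum_r\mathbf 1_{\{y^r\}}/P(y^r)$, so $\mathbb Ex=K$. Expand $x^{\otimes K}$ and keep only the terms indexed by permutations $\tau$ of $[K]$. This gives

$$\sum_\tau\ell(y^{\tau(1)},\dots,y^{\tau(K)})\le\mathbb E_\Pi x^{\otimes K}\le K^K.$$

Both density bounds follow. Eq. (3) follows from $|1-\ell|\le K^K$. □

Let $F:\mathcal Y\to\mathbb R$ have martingale differences $d^F_t$. For nonempty $B\subseteq[K]$, define

$$H^F_{\{r\}}=F(y^r),\qquad H^F_B=\sum_t\prod_{r\in B}d^F_t(y^r)\quad(|B|\ge2).$$

For a partition $\mathcal B$, let $\mu(\mathcal B)=\prod_{B\in\mathcal B}(-1)^{|B|-1}(|B|-1)!$. Write $\sum'$ for a sum over the partitions of $[K]$ that have a block of size at least two.

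**Lemma 2** (Only shared rounds contribute). *If $\Pi$ is strong, then*

$$\Delta(F)={\sum_{\mathcal B}}'\mu(\mathcal B)\,\mathbb E_\Pi\prod_{B\in\mathcal B}H_B^F=-{\sum_{\mathcal B}}'\mu(\mathcal B)\,\Lambda\Big(\prod_{B\in\mathcal B}H^F_B\Big). \tag{4}$$

*Proof.* For $J\subseteq[K]$, let $D_J$ be the sum of $\prod_{r\in J}d^F_{t_r}(y^r)$ over assignments of distinct rounds $t_r$. Set $D_\varnothing=1$. If $J\ne\varnothing$, each term has a unique latest round. Conditioning on the history before that round gives $\mathbb E_\Pi D_J=0$.

Möbius inversion on partitions gives

$$D_J=\sum_{\mathcal B\text{ a partition of }J}\mu(\mathcal B)\prod_{B\in\mathcal B}\sum_t\prod_{r\in B}d_t^F(y^r).$$

Expanding each singleton factor as $F=\mathbb EF+\sum_td^F_t$ therefore yields

$$\sum_{\mathcal B\text{ a partition of }[K]}\mu(\mathcal B)\prod_{B\in\mathcal B}H_B^F=\sum_{J\subseteq[K]}(\mathbb EF)^{K-|J|}D_J.$$

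The right side has $\Pi$-mean $(\mathbb EF)^K$. The all-singleton term on the left is $F^{\otimes K}$. This proves the first equality. Every other product has $Q$-mean zero, which proves the second. □

### A.2 Approximating negative pair interactions

Protection can be tested against any mixture of nonnegative products $x^{\otimes K}$. The next lemma shows that such mixtures can approximate a negative pair interaction spread over many directions. The interaction may have $L^1$ norm of order $\sqrt v$, while the error has order $v$.

**Lemma 3** (Product approximation). *Let $\nu$ be a positive probability law on $\mathcal Y$, and let $v>0$. Suppose $a:\mathcal Y\to\mathbb R^T$ satisfies $|a(y)|\le1/2$ and $\Sigma=\mathbb E_\nu aa^\top\preceq vI$. Then there is a random function $x\ge0$ such that*

$$\Big\|\mathbb E_x\,x^{\otimes K}-1+\sum_{r<j}\langle a(y^r),a(y^j)\rangle\Big\|_{L^1(\nu^{\otimes K})}\le Cv.$$

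*Proof.* Let $m=\lfloor1/(4v)\rfloor$. If $m<K$, then $v>1/(4K)$ and $x=1$ suffices. Assume $m\ge K$, so that $4v\le1/m\le8v$.

*Construction.* Define

$$A=4\big(I+\sqrt{I-4m\Sigma}\big)^{-1},\qquad k(y,z)=a(y)^\top Aa(z).$$

Diagonalizing $\Sigma$ shows that $2I\preceq A\preceq4I$ and

$$\tfrac m4A\Sigma A-\tfrac12A=-I. \tag{5}$$

For $Z\sim\nu$ and every $y$, we also have

$$|k|\le1,\qquad\mathbb E\,k(Z,y)^2=a(y)^\top A\Sigma Aa(y)\le4v. \tag{6}$$

Draw $Z_1,\dots,Z_m\sim\nu$ and fair signs $\sigma_1,\dots,\sigma_m$, all independently. Set $x=(x_1+x_2)/2$, where

$$x_1(y)=\prod_{i=1}^m\big(1-\sigma_ik(Z_i,y)\big),\qquad x_2(y)=\frac1m\sum_{i=1}^m(1+\sigma_i)\frac{\mathbf 1\{Z_i=y\}}{\nu(y)}.$$

Both functions are nonnegative. Moreover, $\mathbb E_xx^{\otimes K}=2^{-K}\sum_{J\subseteq[K]}W_J$, where

$$W_J=\mathbb E\prod_{j\in J}x_1(y^j)\prod_{r\notin J}x_2(y^r).$$

*Moment estimates.* For $B\subseteq[K]$ of positive even size, put $e_B=\mathbb E_Z\prod_{j\in B}k(Z,y^j)$. Eq. (6) and Cauchy–Schwarz give $|e_B|\le4v\le1/m$. All integrals below use $\nu^{\otimes K}$.

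If $B=\{r,j\}$, then $e_B=a(y^r)^\top A\Sigma Aa(y^j)$. Hence $\int e_B^2\le v(16v)^2/4$, and $\int(me_B)^2\le4v$.

If $|B|\ge4$, integrate each coordinate with $Z$ fixed. Eq. (6) gives $\int|e_B|\le(4v)^{|B|/2}\le(4v)^2$. Together, these estimates give

$$\int(me_B)^2\le4v\quad(|B|\ge2),\qquad\int m|e_B|\le4v\quad(|B|\ge4). \tag{7}$$

Now define

$$L_J=\mathbb E_{Z,\sigma}\prod_{j\in J}\big(1-\sigma k(Z,y^j)\big)=1+\sum_{B\subseteq J}e_B,$$

where sums over $B$ use sets of positive even size. Then $L_J\ge0$ and $m|L_J-1|\le2^K$. In particular, $L_J^n\le C$ for $0\le n\le m$.

*Removing repeated indices.* Expand each factor $x_2$ in $W_J$ as an average over its index $i$. The fraction of index tuples with a repeat is at most $K^2/m$. Each such tuple contributes a nonnegative function whose integral is at most $2^K\int L_J^m\le C$. Each tuple without a repeat contributes exactly

$$U_J=L_J^{\,m-K+|J|}\prod_{r\notin J,\ j\in J}\big(1-k(y^r,y^j)\big).$$

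Indeed, the index selected by coordinate $r$ must have $Z_i=y^r$ and $\sigma_i=1$. Every unselected index contributes $L_J$. Since $0\le U_J\le C$, we obtain $\int|W_J-U_J|\le Cv$.

*Expansion.* The bounds $m|L_J-1|\le2^K$ and $|L_J-1|\le Cv$ give

$$L_J^{\,m-K+|J|}=1+m(L_J-1)+O\big(v+m^2(L_J-1)^2\big).$$

Multiply by the remaining factors of $U_J$, and bound cross terms by sums of squares. Pointwise,

$$U_J=1+m\sum_{B\subseteq J}e_B-\sum_{r\notin J,\,j\in J}k(y^r,y^j)+O\Big(v+\sum_{B\subseteq J}(me_B)^2+\sum_{r<j}k(y^r,y^j)^2\Big).$$

By Eqs. (6) and (7), the error has $L^1$ norm $O(v)$. So do the terms with $|B|\ge4$.

Finally, average over $J$. A fixed pair lies inside $J$ with probability $1/4$ and is split by $J$ with probability $1/2$. Its contribution is

$$\tfrac m4e_{\{r,j\}}-\tfrac12k(y^r,y^j)=-\langle a(y^r),a(y^j)\rangle,$$

by Eq. (5). □

### A.3 The one-round limit

To apply Lemma 3, we need a positive function that dominates the Euclidean norm of its own updates. We add a correction to $f$ to obtain such a function. Polynomial interpolation then removes the correction.

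*Proof of Theorem 1.* If $v=0$, then $f$ is constant and both claims are immediate. Assume $v>0$, and write $S^2=\sum_td_t^2$.

*A dominating function.* Summing $M_t^2-M_{t-1}^2=2M_{t-1}d_t+d_t^2$ shows that

$$h:=9-2\sum_tM_{t-1}d_t=9+S^2-f^2+M_0^2\ge8+S^2\ge4\sqrt2\,S.$$

Fix $b\in[0,1]$ and set $F=h+bf$. Then $F\ge8$ and $9\le\mathbb EF\le10$. Its differences are $d^F_t=(b-2M_{t-1})d_t$, so $|d_t^F|\le2|d_t|$. In particular,

$$\mathbb E(d^F_t)^2\le4v\le1,\qquad\sum_t\mathbb E(d^F_t)^2\le1.$$

Let $w=(d_1^F,\dots,d_T^F)$ and

$$R=\sum_{r<j}\langle w(y^r),w(y^j)\rangle\prod_{i\ne r,j}F(y^i).$$

*The consequence of the strong contract.* For $|B|\ge2$, orthogonality of martingale differences gives

$$\|H_B^F\|_{L^2(Q)}^2=\sum_t\big(\mathbb E(d_t^F)^2\big)^{|B|}\le(4v)^{|B|-1}.$$

Different blocks are independent under $Q$, and each singleton has $L^1$ norm at most $10$. Thus every product in Eq. (4) with $\sum_{B\in\mathcal B}(|B|-1)\ge2$ has $L^1(Q)$ norm at most $Cv$.

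Each remaining partition consists of one pair and singletons, and has $\mu(\mathcal B)=-1$. Their products sum to $R$. Eqs. (3) and (4) give

$$|\Delta(F)-\Lambda(R)|\le Cv. \tag{8}$$

*Reversing the gain.* Take $\nu=FP/\mathbb EF$ and $a=\sqrt2\,w/F$. Then $|a|\le2\sqrt2S/F\le1/2$. Also,

$$\mathbb E_\nu aa^\top=\frac2{\mathbb EF}\,\mathbb E\frac{ww^\top}F\preceq\frac1{36}\mathbb Eww^\top\preceq vI,$$

because $\mathbb Eww^\top$ is diagonal with entries at most $4v$.

Apply Lemma 3 and multiply its approximation by $F^{\otimes K}$. Since $F^{\otimes K}Q=(\mathbb EF)^K\nu^{\otimes K}$,

$$\big\|\mathbb E_x(Fx)^{\otimes K}-F^{\otimes K}+2R\big\|_{L^1(Q)}\le Cv.$$

Every realization of $Fx$ is nonnegative. Protection, Eq. (3), and Eq. (8) now yield

$$0\le\mathbb E_x\Delta(Fx)\le\Delta(F)-2\Lambda(R)+Cv\le-\Delta(F)+Cv.$$

Therefore $0\le\Delta(h+bf)\le Cv$ for every $b\in[0,1]$.

*Removing the correction.* The function $b\mapsto\Delta(h+bf)$ is a polynomial of degree at most $K$. Its coefficient of $b^K$ is $\Delta(f)$. Taking a finite difference gives

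$$\Delta(f)=\frac{K^K}{K!}\sum_{j=0}^K(-1)^{K-j}\binom Kj\Delta\Big(h+\frac jKf\Big)\le Cv.$$

This proves (i).

*Success counts.* For $z\in[0,1]$, the rule $f_z=f+z(1-f)$ has round variance at most $v$. Let $N$ be the number of correct answers under the original rule. Then

$$\Delta(f_z)=\sum_{n=0}^K\big\{\mathbb P_Q(N=n)-\mathbb P_\Pi(N=n)\big\}z^n.$$

By (i), this polynomial is bounded by $Cv$ on $[0,1]$. All norms on polynomials of degree at most $K$ are equivalent, so the absolute values of its coefficients sum to $O(v)$. This proves (ii). □

### A.4 Two lanes and the delayed-choice decoder

For two lanes, protection makes the deviation from independence a positive semidefinite kernel. The strong contract makes that kernel block diagonal.

*Proof of Theorem 2.* We may assume that $\Pi$ is symmetric. Write its density as $1-k(y,z)$, and view $k$ as an integral operator on $L^2(P)$. The marginal conditions say that $k$ annihilates constants. Since $\Delta(x)=\langle x,kx\rangle$, and adding a constant makes any function nonnegative, protection is equivalent to $k\succeq0$.

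The strong contract is equivalent to $\mathbb E_\Pi\varphi(Y^1)\psi(Y^2)=0$ whenever $\varphi\in\mathcal H_t$ and $\psi$ depends only on rounds before $t$. Here we use symmetry and the fact that $\mathcal H_t$ is closed under multiplication by functions of the earlier prefix. The constants and the spaces $\mathcal H_t$ form an orthogonal decomposition of $L^2(P)$. The contract thus says that $k=\sum_tk_t$, with $k_t$ acting on $\mathcal H_t$.

*Attainability.* For feasible functions in Eq. (2), the kernel $k(y,z)=\sum_t\varphi_t(y)\varphi_t(z)$ has both properties. Cauchy–Schwarz gives $k\le1$, so it defines a coupling. Its gain is $\sum_t(\mathbb E\varphi_td_t)^2$.

*Optimality.* Given a strong protected coupling, set

$$\varphi_t=\frac{k_td_t}{\sqrt{\langle d_t,k_td_t\rangle}}\in\mathcal H_t,$$

with $\varphi_t=0$ if the denominator vanishes. Cauchy–Schwarz for the positive semidefinite form $k_t$ gives $\varphi_t(y)^2\le k_t(y,y)$. Hence $\sum_t\varphi_t(y)^2\le k(y,y)\le1$. Finally,

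$$\Delta(f)=\sum_t\langle d_t,k_td_t\rangle=\sum_t(\mathbb E\varphi_td_t)^2\le\sum_tv_t\,\mathbb E\varphi_t^2\le v.\qquad\square$$

*Proof of Proposition 1.* Let all lanes stop in one common uniformly random round, and assign labels by an independent uniform permutation. Given that the lanes have waited until round $t$, each emits any specified label with probability $1/\{K(T-t+1)\}$. This coupling is strong and always succeeds.

For protection alone, order the tokens at each prefix as the correct label, the waiting token, and the wrong labels. By backward induction, the successful code points form the interval $[0,1/K)$. Independent path strata always place a point there.

With both guarantees, Theorem 1 bounds the gain by $O(1/T)$. Each path has just one nonzero update, so $\varphi_t=d_t$ is feasible in Eq. (2) and gives two-lane gain $Tv^2$. Adding $K-2$ independent lanes preserves both guarantees and multiplies the gain by $(1-1/K)^{K-2}$. This gives the matching order.

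For $K=2$, the choice $\varphi_t=2d_t$ is feasible. Its gain is $4Tv^2=1/(4T)=v$, which is optimal by Theorem 2. □

### A.5 Explicit bounds

Protection bounds the total relative entropy independently of the horizon. We compare each round's gain with the entropy spent in that round.

*Proof of Proposition 2.* Let $\pi_t$ be the joint next-token law given the history, and let $q_t$ be the product of its marginals. Superscripts denote lanes. Define

$$\rho_t=\prod_rM_t^r-\prod_rM^r_{t-1}-\sum_rd_t^r\prod_{j\ne r}M_{t-1}^j.$$

Taylor's formula on $[0,1]^K$ gives $|\rho_t|\le\sum_{r<j}|d_t^rd_t^j|$. The linear term has conditional mean zero under both kernels, and $\mathbb E_{q_t}\rho_t=0$. Hence

$$\Delta(f)=\sum_t\mathbb E_\Pi(\mathbb E_{q_t}-\mathbb E_{\pi_t})\rho_t.$$

Factor $q_t-\pi_t=(\sqrt{q_t}-\sqrt{\pi_t})(\sqrt{q_t}+\sqrt{\pi_t})$. Apply Cauchy–Schwarz, the inequality $\sum(\sqrt{\pi_t}-\sqrt{q_t})^2\le\mathrm{KL}(\pi_t\|q_t)$, and the chain rule for relative entropy. The result is

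$$\Delta(f)^2\le2\,\mathrm{KL}(\Pi\|Q)\binom K2\sum_{r<j}\sum_t\mathbb E_\Pi(\mathbb E_{\pi_t}+\mathbb E_{q_t})(d_t^rd_t^j)^2. \tag{9}$$

*Synchronous rounds.* Take $\Pi$ symmetric. Lemma 1 gives $\mathrm{KL}(\Pi\|Q)\le K$. For any mean-zero $\psi$ and small $\theta$,

$$0\le\Delta(1+\theta\psi)=-\theta^2\tbinom K2\mathbb E_\Pi\psi(Y^1)\psi(Y^2)+o(\theta^2).$$

Thus each pair marginal is protected, and its density is at most $2$ by Lemma 1.

The quantities $(d_t^rd_t^j)^2$ and $\mathbb E_{q_t}(d_t^rd_t^j)^2$ are nonnegative functions of lanes $r$ and $j$. Each has $Q$-mean $v_t^2$. The sum over $t$ in Eq. (9) is therefore at most $4\sum_tv_t^2\le v$. This proves (i).

*Deterministic pausing.* Index by scheduler steps, giving paused lanes a zero update. A history occurs exactly when the paths have the corresponding prefixes. The conditional kernels of $Q$ are therefore still the products $q_t$, and Eq. (9) holds.

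Lemma 1 gives $\mathrm{KL}(\Pi\|Q)\le K\log K$. Bound one squared update by $\delta^2$, and use that $\pi_t$ and $q_t$ have the same marginals. The sum over steps is at most $2\delta^2\sum_tv_t\le\delta^2/2$. This proves (ii). □

### A.6 The gain–loss law

We bound the gain by a nonnegative similarity between lanes. Excess similarity then produces a losing rule, through the Gaussian interpolation of Slepian (1962).

**Lemma 4** (Similarity forces loss). *Let $\kappa$ be a positive semidefinite kernel on $\mathcal Y$ with $0\le\kappa\le1$. Every coupling satisfies*

$$\sum_{r<j}\mathbb E_\Pi\kappa(Y^r,Y^j)\le e^{K-1}\Big\{2\pi\eta+\tbinom K2\mathbb E_Q\kappa(Y^1,Y^2)\Big\}.$$

*Proof.* Let $g$ be a centered Gaussian field with covariance $\kappa$. Use the random rule $x(y)=\Phi(g(y))$, where $\Phi$ is the standard normal distribution function.

Fix a tuple $(y^1,\dots,y^K)$. For $\theta\in[0,1]$, let $G^\theta$ be a centered Gaussian vector with variances $\kappa(y^r,y^r)$ and off-diagonal covariances $\theta\kappa(y^r,y^j)$. Gaussian integration by parts gives

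$$\mathbb E_g\,x^{\otimes K}-2^{-K}=\sum_{r<j}\kappa(y^r,y^j)\int_0^1\mathbb E\Big[\Phi'(G_r^\theta)\Phi'(G_j^\theta)\prod_{i\ne r,j}\Phi(G_i^\theta)\Big]d\theta.$$

The inner expectation is at most $1/(2\pi)$. To bound it below, note that every coordinate has variance at most one. Hence $\mathbb E\log\Phi'(G_i^\theta)\ge-\frac12\log(2\pi)-\frac12$. Since $\log\Phi$ is concave, $\mathbb E\log\Phi(G_i^\theta)$ is at least its value at variance one, which is $\int_0^1\log u\,du=-1$. Jensen's inequality bounds the inner expectation below by $e^{1-K}/(2\pi)$.

For every realization of $g$, we have $\mathbb E_\Pi x^{\otimes K}-\mathbb E_Qx^{\otimes K}\le\eta$. Average over $g$, using the lower bound under $\Pi$ and the upper bound under $Q$. □

*Proof of Theorem 3.* Again write $S^2=\sum_td_t^2$. Define

$$\kappa_0(y,z)=\Big(\sum_td_t(y)d_t(z)\Big)^2+\sum_td_t(y)^2d_t(z)^2,\qquad\kappa(y,z)=\frac{\kappa_0(y,z)}{2(1+S(y)^2)(1+S(z)^2)}.$$

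Both terms of $\kappa_0$ are nonnegative positive semidefinite kernels, and each is at most $S(y)^2S(z)^2$. Thus $\kappa$ satisfies the assumptions of Lemma 4. Orthogonality gives $\mathbb E_Q\kappa_0=2\sum_tv_t^2\le v/2$. Therefore

$$\mathbb E_\Pi\kappa(Y^r,Y^j)\le C(\eta+v)\qquad(r\ne j). \tag{10}$$

*Bounding each partition term.* Consider a partition in Eq. (4), with $F=f$. Choose distinct $r,j$ in a common block $B$. Then

$$|H_B^f|\le\kappa_0(y^r,y^j)^{1/2}\prod_{i\in B\setminus\{r,j\}}S(y^i).$$

For $|B|=2$, this follows from the first term of $\kappa_0$. For $|B|\ge3$, it follows from the second term and Cauchy–Schwarz. Every other block $B'$ satisfies $|H^f_{B'}|\le\prod_{i\in B'}(1+S(y^i)^2)^{1/2}$. Consequently,

$$\Big|\prod_{B\in\mathcal B}H_B^f\Big|\le\{2\kappa(y^r,y^j)\}^{1/2}\prod_{i=1}^K(1+S(y^i)^2)^{1/2}.$$

Cauchy–Schwarz and Hölder's inequality give

$$\mathbb E_\Pi\Big|\prod_{B\in\mathcal B}H_B^f\Big|\le\{2\,\mathbb E_\Pi\kappa(Y^r,Y^j)\}^{1/2}\{\mathbb E(1+S^2)^K\}^{1/2}. \tag{11}$$

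*Bounding the moments of $S$.* We have $\mathbb E[\sum_{u\ge t}d_u^2\mid Y_{\le t}]\le1+1/4<2$. Also,

$$S^{2n}\le n!\sum_{t_1\le\dots\le t_n}d_{t_1}^2\cdots d_{t_n}^2.$$

Summing out the latest index repeatedly gives the usual energy bound $\mathbb ES^{2n}\le2^nn!$. Thus the last factor in Eq. (11) is at most $C$.

Eqs. (4), (10), and (11) prove the first claim. The second follows by squaring and applying Eq. (1). □

### A.7 Sharpness of the gain–loss law

We use one task and two couplings. The first attains order $\sqrt\varepsilon$. The second attains order $\sqrt u$ while canceling every low-degree source of loss.

*Proof of Proposition 3.* Begin with two lanes and $n$ independent fair tokens in $\{-1,1\}$. Take $n=\lceil n_0/u\rceil$, where $n_0\ge1$ is large depending only on $p$. With $\mathrm i=\sqrt{-1}$, let

$$f(y)=\frac12+\frac14\operatorname{Im}\prod_{t=1}^n\Big(1+\frac{\mathrm iy_t}{\sqrt n}\Big).$$

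Every partial product has modulus at most $\sqrt e$. Hence $0\le f\le1$, $\mathbb Ef=1/2$, and $d_t^2\le1/n$. The squared degree-one Fourier coefficients of $f$ sum to $1/16$. Its coefficients of positive even degree vanish.

Both couplings will have densities of the form

$$\ell(y,z)=\sum_{J\subseteq[n]}\lambda_{|J|}\prod_{t\in J}y_tz_t,\qquad\lambda_0=1.$$

Under such a law, $Y^1$ is uniform and independent of the coordinatewise product $Y^1Y^2$. Each next token is therefore fair given the joint past, so the coupling is strong. For every rule $x$,

$$\Delta(x)=-\sum_{J\ne\varnothing}\lambda_{|J|}\widehat x(J)^2,\qquad\sum_{J\ne\varnothing}\widehat x(J)^2\le\frac14. \tag{12}$$

*First coupling.* Take $\ell=\prod_t(1-\sqrt\varepsilon\,y_tz_t)$. Then $\lambda_k=(-\sqrt\varepsilon)^k$. Eq. (12) gives $\eta\le\varepsilon/4$ and $\Delta(f)\ge\sqrt\varepsilon/16$.

*Second coupling.* Choose real $\alpha_1,\dots,\alpha_p$ such that

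$$\sum_j\alpha_jj=c>0,\qquad\sum_j\alpha_jj^k=0\quad(k=3,5,\dots,2p-1),\qquad\sum_j|\alpha_j|e^{j^2/2}\le1.$$

The equalities form a Vandermonde system in the distinct numbers $j^2$. Rescaling a solution gives the inequality, with $c$ depending only on $p$. Set

$$\ell(y,z)=1-\sum_{j=1}^p\alpha_j\operatorname{Im}\prod_{t=1}^n\Big(1+\frac{\mathrm ij\,y_tz_t}{\sqrt n}\Big).$$

The $j$th product has modulus at most $e^{j^2/2}$, so $\ell\ge0$. For $k\ge1$,

$$\lambda_k=-\operatorname{Im}(\mathrm i^k)\,n^{-k/2}\sum_j\alpha_jj^k.$$

Thus $\lambda_1=-c/\sqrt n$, and $\lambda_k=0$ for $2\le k\le2p$. For $k>2p$ and large $n_0$,

$$|\lambda_k|\le(p/\sqrt n)^{2p+1}\le n^{-p}.$$

Eq. (12) gives $\eta\le n^{-p}\le u^p\le\varepsilon$. For large $n_0$, it also gives

$$\Delta(f)\ge\frac c{16\sqrt n}-\frac{n^{-p}}4\ge\frac c{32\sqrt n}.$$

Since $n\le(n_0+1)/u$, the better of the two couplings gains at least $c_p\sqrt{\varepsilon+u}$ for some $c_p>0$.

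*Deterministic rules and larger batches.* Extend each lane independently by $n$ rounds. It waits until a uniformly random one of them, then emits a failure label with probability $f(y)$ and a success label otherwise. The resulting rule is deterministic. Each new round contributes variance at most $1/(4n)$, so $v\le1/n\le u$.

The extended coupling is strong. Averaging over the independent continuations turns any rule on extended paths into a rule on the original paths with the same gain. The gain and loss bounds therefore remain valid.

Finally, add $K-2$ independent lanes. This multiplies each $\Delta(x)$ by $(\mathbb Ex)^{K-2}$. The worst-case loss cannot increase, and the chosen rule's gain is multiplied by $2^{2-K}$. □
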